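# BACKGROUND-FREE STEP SIZES FOR SPECT RECONSTRUCTION WITH AN INFIMAL CONVOLUTION REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the step sizes of the fixed-point proximity algorithm of Wu, Li, Zeng, Xu and Krol for SPECT reconstruction with the infimal convolution regularization, once its positive diagonal preconditioner has been frozen. The known convergence conditions bound the primal step by a quantity proportional to the square of the background count. We remove this dependence without changing the algorithm. We introduce an explicit number $\rho$, which does not involve the background and decreases as the counts grow, and we let $\sigma$ be the usual normalized product of the primal and dual steps. If $2\rho+3\sigma\le4$, the algorithm converges to a solution from every initial value with feasible dual part and finite negative log-likelihood. The objective error of the averaged iterates is $O(1/N)$. This holds even for zero background, where the gradient of the fidelity term has no Lipschitz constant on the feasible set. The condition is exact in the worst case: whenever two positive bounds on $\rho$ and $\sigma$ violate it, some problem within those bounds has an orbit of period two.

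*Mathematics subject classification:* 65K10, 68U10, 90C25.

*Key words:* SPECT, Infimal Convolution Regularization, Fixed-point Proximity Algorithm, Poisson Likelihood, Step Size.

## 1. Introduction

The aim of this article is to find step sizes for the SPECT algorithm of Wu, Li, Zeng, Xu and Krol [16] that do not depend on the background, and to determine how large they can be.

In single photon emission computerized tomography (SPECT), the data $g$ are Poisson counts with mean $Af+\gamma$. Here $A$ is the system matrix, $f$ is the activity and $\gamma$ is the background. To reduce the staircasing caused by total variation, the authors of [16] penalize the likelihood by the infimal convolution functional (ICTV) of Chambolle and Lions [3]. They solve the resulting problem by a primal-dual iteration with the EM preconditioner of [7], which is frozen after finitely many steps. Their main result, [16, Theorem 5.2], assumes $\gamma>0$. It gives convergence if, for some $\varepsilon\in(0,1)$, the primal steps $\beta_r$ and the dual steps $\mu_r$ satisfy

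$$
\beta_r<\frac{(1-\varepsilon)\gamma^2}{2\|AC\|_2^2\,\|S_r\|_2\,\|g\|_\infty},\qquad
\mu_r\beta_r<\frac{\varepsilon}{\|B_r\|_2^2\,\|S_r\|_2},\qquad r=1,2. \tag{1.1}
$$

The notation is recalled in Section 2. In [16] the norm $\|AC\|_2$ is printed without the square, which the underlying Lipschitz estimate requires. The first bound in (1.1) vanishes with $\gamma$ and shrinks as the counts increase. This matters in practice, since the experiments in [16] use $\gamma=0.01$.

The iteration is an instance of the method of Condat [4] and Vũ [15]. Their theory improves (1.1) to $L/2+\sigma<1$, where $L$ is a Lipschitz constant of the preconditioned gradient and $\sigma$ is the normalized product of the steps. Dai and Yan [5] recently obtained an ergodic rate under this condition. In the absence of a smooth term, the bound on $\sigma$ can be raised to $4/3$ [6, 8, 9]. These results leave the main difficulty in place, because $L$ is proportional to $\gamma^{-2}$. The methods we know that avoid $L$ change the algorithm. They dualize the likelihood [13], use Bregman distances [2, 11], or choose the steps adaptively or by a line search [1, 10, 14].

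Our first question is whether the unchanged algorithm, with constant steps, needs $L$ at all. We show that it does not. We define in (2.5) a number $\rho$ that depends neither on $\gamma$ nor on the unknown solution. Theorem 5.1 proves that

$$
2\rho+3\sigma\le 4 \tag{1.2}
$$

implies convergence for every $\gamma\ge0$, from every initial value with feasible dual part and finite negative log-likelihood. If the counts are multiplied by $n$, then $L$ is multiplied by $n$ whereas $\rho$ is divided by $n$. Hence the gain over the Lipschitz conditions is unbounded, both as $\gamma\to0$ and as $n\to\infty$.

The proof rests on the fact that one step can lower the image only by a bounded amount. This yields a scalar recurrence inequality for each projection $(Af)_i+\gamma$. Nan, Gao and Kroer [12] used a related mechanism to keep prices away from zero in tâtonnement with small steps. A lower bound on the projections is not enough to reach (1.2), because a projection may overshoot into a region of excessive curvature. We compensate for these overshoots by adding a bounded, piecewise cubic correction for each detector element to the Lyapunov function. The coefficient of $\sigma$ comes from comparing consecutive dual steps, a device that we take from [6, 8].

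Our second question is whether (1.2) can be relaxed. Theorem 6.1 shows that it is exactly the condition under which upper bounds on $\rho$ and $\sigma$ guarantee convergence for all problems.

The paper has seven sections. Section 2 recalls the model and the algorithm. Section 3 estimates the projections of the iterates, and Section 4 proves the scalar inequality behind the correction terms. Convergence is established in Section 5. Section 6 treats sharpness and gives examples, and Section 7 concludes.

## 2. Mathematical Model and Fixed-point Algorithm

In this section we fix the notation and introduce the quantities that appear in the step-size condition.

The image has $d\ge2$ voxels. The matrix $A\in\mathbb R^{p\times d}$ is nonnegative and has no zero row or column. The vector $g\in\mathbb R^p$ is nonnegative and nonzero, and $\gamma\ge0$. We put $a:=A^\top1$ and $\mathcal I:=\{i:g_i>0\}$. For $u=(f_1,f_2)\in\mathbb R^{2d}$, let

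$$
Cu:=f_1+f_2,\qquad y(u):=ACu+\gamma,\qquad \Omega:=\{u: y_i(u)>0\text{ for all } i\in\mathcal I\}.
$$

The fidelity term is $\Psi(u):=\langle a,Cu\rangle-\sum_{i\in\mathcal I}g_i\ln y_i(u)$ on $\Omega$, and $+\infty$ elsewhere. On $\Omega$ we have

$$
\nabla\Psi(u)=C^\top(a-e(u)),\qquad e_j(u):=\sum_{i\in\mathcal I}\frac{A_{ij}g_i}{y_i(u)}.
$$

Let $B_1$ and $B_2$ be the first- and second-order difference matrices of [16, Section 4], and let $B:=\operatorname{diag}(B_1,B_2)$. The norm $\varphi_r$ sums, over the voxels, the Euclidean lengths of the differences of order $r$. For the convergence proof we need only that $\varphi_1,\varphi_2$ are norms and that no column of $B_1$ vanishes. Given $\lambda_1,\lambda_2>0$, set $\Phi(\xi_1,\xi_2):=\lambda_1\varphi_1(\xi_1)+\lambda_2\varphi_2(\xi_2)$. Its conjugate $\Phi^*$ is the indicator function of the compact convex set

$$
D:=\{(b_1,b_2):\langle b_r,\xi\rangle\le\lambda_r\varphi_r(\xi)\text{ for all }\xi,\ r=1,2\}.
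$$

Let $\Upsilon$ be the indicator function of $\{u:Cu\ge0\}$. The ICTV model is

$$
\min\big\{F(u):=\Psi(u)+\Phi(Bu)+\Upsilon(u):u\in\mathbb R^{2d}\big\}. \tag{2.1}
$$

Since $a>0$, the objective is a proper, lower semi-continuous and coercive function of $(Cu,Bu)$. Thus (2.1) has a solution $u^*$. By the strict convexity of $-\ln$, the numbers $y_i^*:=y_i(u^*)$, $i\in\mathcal I$, are the same for all solutions.

We now describe the algorithm. Let $S_1,S_2$ be positive definite diagonal matrices and let $\beta_r,\mu_r>0$. Put

$$
T_r:=\beta_rS_r,\quad T:=T_1+T_2,\quad P:=\operatorname{diag}(T_1^{-1},T_2^{-1}),\quad Q:=\operatorname{diag}(\mu_1^{-1}I,\mu_2^{-1}I).
$$

We write $\|x\|_P^2:=\langle x,Px\rangle$ and denote by $\operatorname{prox}^P$ the proximity operator in this norm, and similarly for other matrices. Once its preconditioner is frozen, Algorithm 4.2 of [16] is the iteration

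$$
\begin{cases}
b^{k+1}=\operatorname{prox}^Q_{\Phi^*}\big(b^k+Q^{-1}Bu^k\big),\\[2pt]
u^{k+1}=\operatorname{prox}^P_{\Upsilon}\big(u^k-P^{-1}(\nabla\Psi(u^k)+B^\top(2b^{k+1}-b^k))\big).
\end{cases} \tag{2.2}
$$

We call an initial value *admissible* if it lies in $D\times\Omega$. For $\gamma>0$ this is no restriction, because the output of any step of (2.2) is admissible. The map $\operatorname{prox}^P_\Upsilon$ projects onto one half-plane for each voxel, so that

$$
C\operatorname{prox}^P_\Upsilon(u)=\max\{Cu,0\}\quad\text{componentwise.} \tag{2.3}
$$

A pair $(b^*,u^*)$ is a fixed point of (2.2) if and only if

$$
Bu^*\in\partial\Phi^*(b^*),\qquad -\nabla\Psi(u^*)-B^\top b^*\in\partial\Upsilon(u^*). \tag{2.4}
$$

We call it a *solution pair*. By Fermat's rule, $u^*$ solves (2.1) exactly when (2.4) holds for some $b^*$; see [16, Theorem 3.1]. This also applies when $\gamma=0$, since $\Psi$ is smooth on the open set $\Omega$ and $\Phi$ is finite.

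Finally, we define the step-size parameters. With $B_r^{(j)}$ denoting the $j$th column of $B_r$, let

$$
c_j:=\sum_{r=1}^2\lambda_r(T_r)_{jj}\,\varphi_r\big(B_r^{(j)}\big),\qquad q:=A(Ta+3c),\qquad h_i:=\sum_{j=1}^dA_{ij}^2T_{jj}.
$$

All these numbers are positive. We set

$$
\rho_i:=\frac{q_i^2}{g_ih_i}\quad(i\in\mathcal I),\qquad \rho:=\max_{i\in\mathcal I}\rho_i,\qquad \sigma:=\max_{r=1,2}\mu_r\big\|B_rT_r^{1/2}\big\|_2^2. \tag{2.5}
$$

The quantities $q_i$, $\rho_i$ and $\sigma$ are homogeneous of degree one in $(\beta_1,\beta_2)$, and none of them involves $\gamma$. The definition of $\sigma$ gives

$$
\|Bu\|_{Q^{-1}}^2\le\sigma\|u\|_P^2\quad\text{for all }u. \tag{2.6}
$$

## 3. Estimates of the Projections

In this section we derive the estimates that take the place of a Lipschitz constant. We write $y^k:=y(u^k)$.

**Lemma 3.1.** *Let $i\in\mathcal I$. If $(b^k,u^k)\in D\times\Omega$, then $y_i^{k+1}\ge\gamma$ and*

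$$
y_i^{k+1}\ge y_i^k+\frac{g_ih_i}{y_i^k}-q_i. \tag{3.1}
$$

*Moreover, every solution $u^*$ of (2.1) satisfies*

$$
\frac{g_ih_i}{y_i^*}\le\big(ATe(u^*)\big)_i<q_i. \tag{3.2}
$$

*Proof.* The first claim follows from (2.3). For $b\in D$ we have $|(B_r^\top b_r)_j|\le\lambda_r\varphi_r(B_r^{(j)})$, and hence $|(CP^{-1}B^\top b)_j|\le c_j$. Both $b^k$ and $b^{k+1}$ lie in $D$, and $CP^{-1}C^\top=T$. Therefore (2.3) gives

$$
Cu^{k+1}\ge Cu^k+Te(u^k)-Ta-3c .
$$

Multiply by the nonnegative matrix $A$. Since $e_j(u)\ge A_{ij}g_i/y_i(u)$, we have $(ATe(u))_i\ge g_ih_i/y_i(u)$ for all $u\in\Omega$. This proves (3.1) and the first inequality in (3.2).

At a solution pair the extrapolated dual variable is $b^*$ itself. The same argument then gives $Te(u^*)\le Ta+c$. Hence $(ATe(u^*))_i\le q_i-2(Ac)_i<q_i$. □

By the arithmetic-geometric mean inequality, the right-hand side of (3.1) is at least $q_i(2\rho_i^{-1/2}-1)$. Induction on $k$ gives the following consequence.

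**Lemma 3.2.** *Suppose that $\gamma>0$ or $\rho<4$. Then (2.2) is well defined from every admissible initial value, and $\inf_ky_i^k>0$ for each $i\in\mathcal I$.*

Next, for positive numbers $\ell=(\ell_i)_{i\in\mathcal I}$, let $\Lambda(\ell)$ be the smallest constant such that

$$
\sum_{i\in\mathcal I}\frac{g_i}{y_i^*\ell_i}(Ax)_i^2\le\Lambda(\ell)\,\|x\|_{T^{-1}}^2\quad\text{for all }x\in\mathbb R^d. \tag{3.3}
$$

Although $\Lambda(\ell)$ depends on the solution, it has a bound that does not.

**Lemma 3.3.** *For all such $\ell$, we have $\Lambda(\ell)<\max_{i\in\mathcal I}q_i/\ell_i$.*

*Proof.* Write $e^*:=e(u^*)$. If $i\in\mathcal I$ and $A_{ij}>0$, then $e_j^*>0$. The Cauchy–Schwarz inequality thus gives

$$
(Ax)_i^2\le(ATe^*)_i\sum_{j:\,e_j^*>0}\frac{A_{ij}x_j^2}{T_{jj}e_j^*}.
$$

Multiply by $g_i/(y_i^*\ell_i)$, sum over $i\in\mathcal I$, and use $\sum_{i\in\mathcal I}A_{ij}g_i/y_i^*=e_j^*$. We obtain $\Lambda(\ell)\le\max_{i\in\mathcal I}(ATe^*)_i/\ell_i$. The result follows from (3.2). □

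## 4. A Scalar Inequality

This section studies the recurrence (3.1) for a single detector element. If $\ell_i:=q_i/\rho_i=g_ih_i/q_i$, then $x_k:=y_i^k/\ell_i$ satisfies

$$
x_{k+1}\ge x_k+\alpha\Big(\frac1{x_k}-1\Big) \tag{4.1}
$$

with $\alpha=\rho_i$. In addition, $x^*:=y_i^*/\ell_i\ge1$ by (3.2).

For $x,x',x^*>0$, write $z:=x-x^*$, $z':=x'-x^*$ and $\tau:=2/x-1$, and define

$$
J(x,x'):=\frac12(x'-x)^2+\frac{2zz'}{x}=\frac12\big(z^2+z'^2\big)+\tau zz'. \tag{4.2}
$$

If $x\ge1$, then $|\tau|\le1$ and $J(x,x')\ge0$. For $x<1$ the function $J$ can be negative. The next lemma shows that its negative values are absorbed by a telescoping term.

**Lemma 4.1.** *Let $0<\alpha\le2$ and $x^*\ge1$. There is a bounded function $U:(0,\infty)\to\mathbb R$, with $U(x)\to0$ as $x\to x^*$, such that every positive sequence satisfying (4.1) obeys*

$$
J(x_k,x_{k+1})\ge U(x_k)-U(x_{k+1})\quad\text{for all sufficiently large }k. \tag{4.3}
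$$

*Proof.* We write $x=x_k$ and $x'=x_{k+1}$. Inequality (4.1) is equivalent to

$$
x'-1\ge\frac{(x-1)(x-\alpha)}{x}. \tag{4.4}
$$

*Case 1: $\alpha\le1$.* Take $U=0$. By (4.4), $x\ge1$ implies $x'\ge1$. So either $x_k\ge1$ for all large $k$, or $x_k<1\le x^*$ for all $k$. In the first event $J\ge0$ for all large $k$. In the second event $zz'>0$, and $J\ge0$ by the first expression in (4.2).

In the remaining cases $1<\alpha\le2$, and we take $k\ge1$. Applying (4.1) to the preceding step gives $x\ge2\sqrt\alpha-\alpha\ge2\sqrt2-2$. Hence

$$
-1<\tau\le\sqrt2. \tag{4.5}
$$

*Case 2: $1<\alpha\le2$ and $x^*\ge2$.* Let $U(x):=-\frac12(x-x^*)^2$ for $x<1$, and $U(x):=0$ otherwise.

If $x<1$, then $x'>1$ by (4.4). In this event $J-U(x)+U(x')=z^2+\frac12z'^2+\tau zz'$, which is nonnegative by (4.5).

If $x\ge1$ and $x'\ge1$, then (4.3) reads $J\ge0$, which holds.

If $x\ge1>x'$, then (4.4) forces $x<\alpha\le2\le x^*$. Thus $\tau>0$ and $z,z'<0$. It follows that $J\ge\frac12z'^2=U(x)-U(x')$.

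*Case 3: $1<\alpha\le2$ and $1\le x^*<2$.* Put $\zeta:=2z/\alpha$ and $\zeta':=2z'/\alpha$. Then (4.1) becomes

$$
\tau\le1+\zeta'-\zeta, \tag{4.6}
$$

and $J=\frac{\alpha^2}4\widehat J$ with $\widehat J:=\frac12(\zeta^2+\zeta'^2)+\tau\zeta\zeta'$. Let $\chi(s):=\min\{s,1/4\}$ for $s\ge0$, and define

$$
V(x):=\begin{cases}\zeta\,|\zeta|\,\chi(|\zeta|),&x\le6,\\0,&x>6,\end{cases}\qquad U:=\frac{\alpha^2}{4}V .
$$

The function $V$ is bounded, it vanishes or has the sign of $\zeta$, and $|V(x)|\le\zeta^2/4$. We must show that $\widehat J\ge V(x)-V(x')$. There are four sign patterns.

(i) Let $\zeta,\zeta'\le0$. Then $x<2$ and $\tau>0$. Hence $\widehat J\ge\frac12(\zeta^2+\zeta'^2)\ge|V(x)|+|V(x')|$.

(ii) Let $\zeta,\zeta'\ge0$. Then $V(x')\ge0$, so it suffices to show $\widehat J\ge V(x)$. For $x>6$ this says $\widehat J\ge0$, which holds. For $x\le6$ we have $\tau\ge-2/3$, and

$$
\widehat J-V(x)\ge\tfrac14\zeta^2+\tfrac12\zeta'^2-\tfrac23\zeta\zeta'\ge\big(\tfrac1{\sqrt2}-\tfrac23\big)\zeta\zeta'\ge0 .
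$$

For the two patterns with opposite signs, put $s:=|\zeta|$, $s':=|\zeta'|$ and

$$
\Sigma:=s^2\chi(s)+s'^2\chi(s'),\qquad R:=(s-s')\big(s\chi(s)-s'\chi(s')\big).
$$

The function $s\mapsto s\chi(s)$ is increasing with Lipschitz constant $1/2$, so $0\le R\le\frac12(s-s')^2$. Since $\Sigma=R+ss'(\chi(s)+\chi(s'))$ and $\zeta\zeta'=-ss'$, we have

$$
\widehat J\pm\Sigma=\tfrac12(s-s')^2\pm R+\Big(1-\tau\pm\big(\chi(s)+\chi(s')\big)\Big)ss'. \tag{4.7}
$$

(iii) Let $\zeta>0>\zeta'$. Then $V(x)-V(x')\le\Sigma$. By (4.6), $1-\tau\ge s+s'\ge\chi(s)+\chi(s')$. Identity (4.7) with the minus sign gives $\widehat J\ge\Sigma$.

(iv) Let $\zeta<0<\zeta'$. Suppose first that $x'>6$. Then

$$
\frac{s'}s=\frac{x'-x^*}{x^*-x}>\frac4{4-2\sqrt2}>1+\sqrt2 .
$$

Together with (4.5), this gives $\widehat J\ge\frac12(s^2+s'^2)-\sqrt2ss'\ge0\ge V(x)-V(x')$.

Suppose next that $x'\le6$. Then $V(x)-V(x')=-\Sigma$. By (4.7) with the plus sign, it suffices to prove

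$$
\big(\tau-1-\chi(s)-\chi(s')\big)ss'\le\tfrac12(s-s')^2. \tag{4.8}
$$

From (4.5) and (4.6) we know that $\tau-1\le\min\{s+s',5/12\}$. Let $s_+$ and $s_-$ be the larger and the smaller of $s$ and $s'$. The left-hand side of (4.8) is nonpositive if $s_+\le1/4$. It is also nonpositive if $s_+>1/4$ and $s_-\ge1/6$. In the remaining event $s_+>1/4$ and $s_-<1/6$. The left-hand side is then at most $s_+s_-(\frac16-s_-)\le s_+/144$. The right-hand side is at least $s_+^2/18\ge s_+/72$, because $s_-<\frac23s_+$. This proves (4.8), and the lemma follows. □

## 5. Convergence Analysis

In this section we combine an energy estimate for (2.2) with the results of Sections 3 and 4.

We assume throughout that $\gamma>0$ or $\rho<4$, and that the initial value is admissible. We write $v^k:=(b^k,u^k)$ and use $\Delta$ for forward differences, so that $\Delta u^k:=u^{k+1}-u^k$. Define

$$
M:=\begin{pmatrix}Q&B\\B^\top&P\end{pmatrix},\qquad \mathcal N(v):=\langle v,Mv\rangle .
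$$

The form $\mathcal N$ may be indefinite. We begin with the standard one-step inequality.

**Lemma 5.1.** *If $v=(b,u)$ satisfies $b\in D$ and $Cu\ge0$, then*

$$
\langle Bu^{k+1},b\rangle-\langle Bu,b^{k+1}\rangle+\langle\nabla\Psi(u^k),u^{k+1}-u\rangle
\le\tfrac12\big[\mathcal N(v^k-v)-\mathcal N(v^{k+1}-v)-\mathcal N(\Delta v^k)\big]. \tag{5.1}
$$

*Proof.* The two projections in (2.2) are characterized by

$$
Bu^k-Q\Delta b^k\in\partial\Phi^*(b^{k+1}),\qquad
-P\Delta u^k-\nabla\Psi(u^k)-B^\top(b^{k+1}+\Delta b^k)\in\partial\Upsilon(u^{k+1}). \tag{5.2}
$$

Both subdifferentials are normal cones. Testing them with $b-b^{k+1}$ and $u-u^{k+1}$ gives

$$
\begin{aligned}
\langle Bu^{k+1},b-b^{k+1}\rangle&\le\langle Q\Delta b^k+B\Delta u^k,\,b-b^{k+1}\rangle,\\
\langle\nabla\Psi(u^k)+B^\top b^{k+1},u^{k+1}-u\rangle&\le\langle B^\top\Delta b^k+P\Delta u^k,\,u-u^{k+1}\rangle .
\end{aligned}
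$$

The left-hand sides add up to the left-hand side of (5.1). The right-hand sides add up to $\langle M\Delta v^k,v-v^{k+1}\rangle$, which equals the right-hand side of (5.1) because $M$ is symmetric. □

For a solution pair $v^*=(b^*,u^*)$, we introduce

$$
E_k:=\mathcal N(v^k-v^*)+\tfrac12\|\Delta b^k\|_Q^2,\qquad G_k:=\langle\nabla\Psi(u^k)-\nabla\Psi(u^*),u^{k+1}-u^*\rangle .
$$

**Lemma 5.2.** *For all $k$,*

$$
E_{k+1}\le E_k-\big(1-\tfrac34\sigma\big)\|\Delta u^k\|_P^2-\big\|\Delta b^k+\tfrac12Q^{-1}B\Delta u^k\big\|_Q^2-2G_k, \tag{5.3}
$$

$$
E_k\ge\big(1-\tfrac23\sigma\big)\|u^k-u^*\|_P^2+\|b^{k+1}-b^*\|_Q^2. \tag{5.4}
$$

*Proof.* By (2.4),

$$
\langle Bu^{k+1},b^*\rangle-\langle Bu^*,b^{k+1}\rangle\ge\langle B(u^{k+1}-u^*),b^*\rangle\ge-\langle\nabla\Psi(u^*),u^{k+1}-u^*\rangle .
$$

Lemma 5.1 with $v=v^*$ therefore yields

$$
\mathcal N(v^{k+1}-v^*)\le\mathcal N(v^k-v^*)-\|\Delta b^k\|_Q^2-2\langle\Delta b^k,B\Delta u^k\rangle-\|\Delta u^k\|_P^2-2G_k .
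$$

The map $\operatorname{prox}^Q_{\Phi^*}$ is nonexpansive in the $Q$-norm. Applying this to two consecutive dual steps, we get

$$
\tfrac12\|\Delta b^{k+1}\|_Q^2\le\tfrac12\|\Delta b^k\|_Q^2+\langle\Delta b^k,B\Delta u^k\rangle+\tfrac12\|B\Delta u^k\|_{Q^{-1}}^2 .
$$

Adding the last two inequalities and completing the square gives

$$
E_{k+1}\le E_k-\|\Delta u^k\|_P^2+\tfrac34\|B\Delta u^k\|_{Q^{-1}}^2-\big\|\Delta b^k+\tfrac12Q^{-1}B\Delta u^k\big\|_Q^2-2G_k .
$$

Now (5.3) follows from (2.6).

To prove (5.4), put $w:=Q^{-1}B(u^k-u^*)$ and $\xi:=w-\Delta b^k$. By (2.4), (5.2) and the monotonicity of $\partial\Phi^*$, we have $\langle Q\xi,b^{k+1}-b^*\rangle\ge0$. Since $b^k-b^*+w=b^{k+1}-b^*+\xi$, it follows that

$$
\begin{aligned}
\mathcal N(v^k-v^*)&=\|u^k-u^*\|_P^2-\|w\|_Q^2+\|b^{k+1}-b^*+\xi\|_Q^2\\
&\ge\|u^k-u^*\|_P^2-\|w\|_Q^2+\|b^{k+1}-b^*\|_Q^2+\|\xi\|_Q^2 .
\end{aligned}
$$

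As $w=\xi+\Delta b^k$, the Cauchy–Schwarz inequality gives $\|\xi\|_Q^2+\frac12\|\Delta b^k\|_Q^2\ge\frac13\|w\|_Q^2$. This and (2.6) imply (5.4). □

We call positive numbers $\ell=(\ell_i)_{i\in\mathcal I}$ *reference levels* for the iterates if each $i\in\mathcal I$ satisfies at least one of the following conditions:

- (R1) $y_i^k\ge\ell_i$ for all sufficiently large $k$;
- (R2) $\rho_i\le2$ and $\ell_i=q_i/\rho_i$.

Condition (R2) makes no assumption on the iterates.

**Proposition 5.1.** *If $\ell$ consists of reference levels and $2\Lambda(\ell)+3\sigma<4$, then $v^k$ converges to a solution pair. Moreover, the averages $\bar u^N:=\frac1N\sum_{k=1}^Nu^k$ satisfy $F(\bar u^N)-\min F=O(1/N)$.*

*Proof.* For $i\in\mathcal I$, let $x_i^k:=y_i^k/\ell_i$, and let $J_i$ be the function (4.2) with $x^*=y_i^*/\ell_i$. Under (R1) set $U_i:=0$. Otherwise let $U_i$ be the function supplied by Lemma 4.1 with $\alpha=\rho_i$. In both cases,

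$$
J_i(x_i^k,x_i^{k+1})\ge U_i(x_i^k)-U_i(x_i^{k+1})\quad\text{for all large }k. \tag{5.5}
$$

The formula for $\nabla\Psi$ gives the exact identity

$$
2G_k=\sum_{i\in\mathcal I}\frac{g_i}{y_i^*}\cdot\frac{2(y_i^k-y_i^*)(y_i^{k+1}-y_i^*)}{y_i^k}
=\sum_{i\in\mathcal I}\frac{g_i\ell_i}{y_i^*}J_i(x_i^k,x_i^{k+1})-\frac12\sum_{i\in\mathcal I}\frac{g_i}{y_i^*\ell_i}(\Delta y_i^k)^2 .
$$

We have $\Delta y^k=AC\Delta u^k$, and $\|C\Delta u^k\|_{T^{-1}}\le\|\Delta u^k\|_P$ by the Cauchy–Schwarz inequality. Hence (3.3) bounds the last sum by $\Lambda(\ell)\|\Delta u^k\|_P^2$. Define

$$
W_k:=E_k-\sum_{i\in\mathcal I}\frac{g_i\ell_i}{y_i^*}U_i(x_i^k),\qquad \delta:=1-\tfrac34\sigma-\tfrac12\Lambda(\ell)>0 .
$$

Combining the identity with (5.3) and (5.5), we obtain for all large $k$

$$
W_{k+1}\le W_k-\delta\|\Delta u^k\|_P^2-\big\|\Delta b^k+\tfrac12Q^{-1}B\Delta u^k\big\|_Q^2. \tag{5.6}
$$

The functions $U_i$ are bounded and $\sigma<4/3$. By (5.4), $W_k$ is bounded below. Thus (5.6) shows that $W_k$ converges and that $\sum_k\|\Delta v^k\|_2^2<\infty$. It also follows that $E_k$ is bounded, and so is $v^k$ by (5.4).

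By Lemma 3.2, every cluster point of $v^k$ lies in $D\times\Omega$, where the iteration map is continuous. Since $\Delta v^k\to0$, every cluster point is a solution pair. In particular $y_i^k\to y_i^*$ for $i\in\mathcal I$, and hence $W_k-E_k\to0$.

The preceding argument is valid for any solution pair $v^*$, so we may choose $v^*$ to be a cluster point. Then $E_k\to0$ along a subsequence. Because $W_k$ converges, the whole sequence $E_k$ tends to $0$. Inequality (5.4) now gives $v^k\to v^*$.

It remains to prove the rate. The points $u^k$ and $u^*$ lie in a compact convex subset of $\Omega$, on which $\Psi$ is convex and has a bounded Hessian. Hence there is a constant $K$ such that

$$
\Psi(u^{k+1})-\Psi(u^*)\le\langle\nabla\Psi(u^k),u^{k+1}-u^*\rangle+K\|\Delta u^k\|_2^2 .
$$

Apply (5.1) with $v=(b,u^*)$, $b\in D$, and use $\langle Bu^*,b^{k+1}\rangle\le\Phi(Bu^*)$. Summing over $k=0,\dots,N-1$ gives

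$$
\sum_{k=1}^N\big(\Psi(u^k)+\langle Bu^k,b\rangle-F(u^*)\big)\le\tfrac12\big[\mathcal N(v^0-v)-\mathcal N(v^N-v)\big]+\big(K+\tfrac12\|M\|_2\big)\sum_{k=0}^\infty\|\Delta v^k\|_2^2 .
$$

The right-hand side is bounded uniformly in $N$ and $b\in D$. Divide by $N$, use the convexity of $\Psi$, and maximize over $b\in D$. Since $C\bar u^N\ge0$, this yields the stated rate. □

We can now prove the main theorem. To take advantage of a large background when one is present, we also define

$$
\rho_\gamma:=\max_{i\in\mathcal I}\min\Big\{\rho_i,\frac{q_i}{\gamma}\Big\}\le\rho,\qquad
L:=\frac{\|\operatorname{diag}(g)^{1/2}AT^{1/2}\|_2^2}{\gamma^2},
$$

with division by zero understood as $+\infty$.

**Theorem 5.1.** *Let $\gamma\ge0$ and $\lambda_1,\lambda_2>0$, and let $S_1,S_2$ be positive definite diagonal matrices. Suppose that one of the following conditions holds:*

*(a) $2\rho_\gamma+3\sigma\le4$, which is true in particular if $2\rho+3\sigma\le4$;*

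*(b) $\gamma>0$ and $2L+3\sigma<4$.*

*Then, from every admissible initial value, the iteration (2.2) is well defined and $u^k$ converges to a solution of the ICTV model (2.1). Moreover, $F(\bar u^N)-\min F=O(1/N)$.*

*Proof.* Assume (a). Since $\sigma>0$, we have $\rho_\gamma<2$. If $\gamma=0$, then $\rho=\rho_\gamma<2$, so Lemma 3.2 applies for every $\gamma\ge0$.

When $\rho_i\le q_i/\gamma$, set $\ell_i:=q_i/\rho_i$. Then $\rho_i\le\rho_\gamma<2$ and (R2) holds. Otherwise $\gamma>0$, and $\ell_i:=\gamma$ satisfies (R1). By Lemma 3.3,

$$
\Lambda(\ell)<\max_{i\in\mathcal I}q_i/\ell_i=\rho_\gamma .
$$

Thus $2\Lambda(\ell)+3\sigma<4$, and Proposition 5.1 applies.

Under (b), take $\ell_i:=\gamma$ for all $i\in\mathcal I$. Since $y_i^*\ge\gamma$, we have $\Lambda(\ell)\le L$. Proposition 5.1 applies again. □

Part (a) is the contribution of this paper. Part (b) is included so that the theorem contains the earlier criteria. Indeed, (1.1) implies $L<(1-\varepsilon)/2$ and $\sigma<\varepsilon$, and hence implies (b). The condition $L/2+\sigma<1$ of [4, 15] also implies (b).

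Proposition 5.1 also allows one to start with larger steps and to check them during the computation. The check uses only $y^k$, which the algorithm computes in any case.

**Corollary 5.1.** *Let $\gamma>0$ and let the initial value be admissible. Let $\rho$ and $\sigma$ refer to the initial steps, and choose $\theta>0$ with $2\theta+3\sigma\le4$. Before each step of (2.2), halve both $\beta_1$ and $\beta_2$ as long as the current quantities satisfy*

$$
\min\{\rho_i,\,q_i/y_i^k\}>\theta\quad\text{for some }i\in\mathcal I .
$$

*Then there are at most $\max\{0,\lceil\log_2(\rho/\theta)\rceil\}$ halvings in total, and $u^k$ converges to a solution of (2.1).*

*Proof.* Each halving divides all $\rho_i$ by two, and no halving occurs once they are all at most $\theta$. This proves the count.

After the last halving, each $i\in\mathcal I$ satisfies either $\rho_i\le\theta<2$, or $y_i^k\ge q_i/\theta$ for all later $k$. Set $\ell_i:=q_i/\rho_i$ in the first case and $\ell_i:=q_i/\theta$ in the second. These are reference levels, and $\Lambda(\ell)<\theta$ by Lemma 3.3. Since $\sigma$ has not increased, Proposition 5.1 gives convergence. □

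## 6. Sharpness and Examples

In this section we first show that (1.2) cannot be relaxed. We then compare it with conditions based on curvature.

**Theorem 6.1.** *Fix $\gamma\ge0$ and $\rho_0,\sigma_0>0$. The following statements are equivalent.*

*(i) For every ICTV model with background $\gamma$, and all parameters with $\rho\le\rho_0$ and $\sigma\le\sigma_0$, the sequence $u^k$ converges from every admissible initial value.*

*(ii) $2\rho_0+3\sigma_0\le4$.*

*If (ii) fails, there is a problem within these bounds for which the images $Cu^k$ have period two.*

*Proof.* Theorem 5.1 shows that (ii) implies (i). Suppose that (ii) fails, and choose $\sigma\in(0,4/3)$ with $\sigma\le\sigma_0$ and $2\rho_0+3\sigma>4$.

Consider an image of size $1\times1\times2$. After deleting zero rows, the difference matrices of [16] are

$$
B_1=\begin{pmatrix}-1&1\end{pmatrix},\qquad B_2=\begin{pmatrix}-1&1\\1&-1\end{pmatrix},
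$$

and $\varphi_1,\varphi_2$ are $\ell^1$-norms. Let $w:=(1,-1)^\top$. Then $B_r1=0$ and $B_r^\top B_rw=\eta_rw$, where $\eta_r=\|B_r\|_2^2$ equals $2$ for $r=1$ and $4$ for $r=2$.

Take $A=I$ and $g=(n,n)^\top$ with an integer $n>\gamma$. For $\omega>0$, set

$$
m:=\tfrac12\big(n+\sqrt{n^2+4\omega^2}\big),\quad t:=\big(2-\tfrac32\sigma\big)m,\quad T_r:=\tfrac t2I,\quad \mu_r:=\frac{2\sigma}{t\eta_r},\quad \lambda_r:=\mu_r\omega .
$$

The parameter $\sigma$ of (2.5) then has the chosen value. As $\omega\to0$, we have $m\to n$ and $c\to0$. Consequently

$$
\rho_i=\frac{(t+3c_i)^2}{nt}\to2-\tfrac32\sigma<\rho_0 .
$$

Fix $\omega$ so small that $\rho\le\rho_0$ and $m-\omega>\gamma$. We claim that

$$
f_1^k=f_2^k=\tfrac12\big((m-\gamma)1+(-1)^k\omega w\big),\qquad b_r^k=(-1)^{k+1}\frac{\mu_r\omega}4B_rw
$$

is an orbit of (2.2).

The images $f_1^k+f_2^k$ are positive. The entries of $b_r^k$ have modulus $\lambda_r/2$, so $b^k\in D$. Since $b_r^k+\mu_rB_rf_r^k=b_r^{k+1}$, the dual step is satisfied.

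For the primal step, note that $y^k=m1+(-1)^k\omega w$ and $nm=m^2-\omega^2$. These give $a-e(u^k)=(-1)^k(\omega/m)w$. Also $2b^{k+1}-b^k=3b^{k+1}$. Hence

$$
T_r\big(a-e(u^k)+3B_r^\top b_r^{k+1}\big)=(-1)^k\Big(\frac t{2m}+\frac{3\sigma}4\Big)\omega w=(-1)^k\omega w=f_r^k-f_r^{k+1}.
$$

The projection is inactive, so the primal step is satisfied as well. The images alternate between two distinct values, and (i) fails. □

For the examples, put $\nu:=\max_{r,j}\lambda_r\varphi_r(B_r^{(j)})/a_j$. Then $c\le\nu Ta$.

**Example 6.1 (Size of the gain).** Let $A=I$, $g=n1$ and $T=tI$. The condition $L/2+\sigma<1$ requires

$$
t<2(1-\sigma)\frac{\gamma^2}{n}.
$$

On the other hand, $\rho\le(1+3\nu)^2t/n$. Thus Theorem 5.1 applies whenever

$$
t\le\Big(2-\frac32\sigma\Big)\frac{n}{(1+3\nu)^2}.
$$

For any $\sigma\in(0,1)$, the ratio of the two bounds exceeds $(n/\gamma)^2/(1+3\nu)^2$. With $n=10$ and $\gamma=0.01$, this is $10^6/(1+3\nu)^2$.

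**Example 6.2 (The EM preconditioner).** Suppose that the preconditioner is frozen at positive components $f_1^l,f_2^l$, so that $S_r=\operatorname{diag}(f_r^l/a)$. Let $\beta_1=\beta_2=\beta$ and $f^l:=f_1^l+f_2^l$. Then $Ta=\beta f^l$, and

$$
q_i\le\beta(1+3\nu)(Af^l)_i,\qquad
\rho_i\le\frac{\beta(1+3\nu)^2}{\pi_i}\cdot\frac{(Af^l)_i}{g_i},\qquad
\pi_i:=\frac{\sum_j(A_{ij}/a_j)A_{ij}f_j^l}{\sum_jA_{ij}f^l_j}.
$$

The number $\pi_i$ is a weighted mean, along ray $i$, of the fractions $A_{ij}/a_j$. The bound on $\rho_i$ is unchanged when $g$ and $f^l$ are scaled by a common factor, whereas $L$ grows with the square of that factor.

Since $\pi_i$ is small when there are many views, (1.2) does not in general cover the choice $\beta=1$ made in [16]. Corollary 5.1 applies to that choice when $\gamma>0$ and $\sigma<4/3$. It leaves $\beta=1$ unchanged as long as $y_i^k\ge(1+3\nu)(Af^l)_i/\theta$ for all $i\in\mathcal I$.

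**Example 6.3 (Curvature at the solution is not enough).** On the two-voxel grid, let $\gamma=0$, $T_1=T_2=2I$ and

$$
A=\begin{pmatrix}1&0\\0&1\\1&1\end{pmatrix},\qquad g=(1,1,n)^\top .
$$

Choose $\lambda_1,\lambda_2$ so small that $3c_1\le1$. The constant image $\frac{n+2}4\,1$ minimizes the fidelity term and has zero penalty, so it is optimal. The Hessian of $\Psi$ there has norm $O(1/n)$, and $\sigma$ can be made arbitrarily small through $\mu_1,\mu_2$.

Nevertheless, start from $b^0=0$ and $Cu^0=(1,2n)^\top$. Then $a_1=2$ and $e_1(u^0)<3/2$. Before projection, the first entry of the new image is at most $1-4\cdot\frac12+3c_1\le0$. Thus $y_1^1=0$ and the iteration breaks down. So $\rho$ in Theorem 5.1 cannot be replaced by any fixed multiple of the preconditioned curvature at the solution.

## 7. Conclusions

With a frozen positive diagonal preconditioner, the fixed-point proximity algorithm for the ICTV model needs neither a positive background nor a Lipschitz constant. It converges from every admissible initial value under the explicit condition $2\rho+3\sigma\le4$, and no weaker condition on upper bounds for $\rho$ and $\sigma$ suffices. This exactness is a worst-case statement, and a particular scanner and data set may tolerate larger steps. For positive background, Corollary 5.1 permits such steps at the price of a number of halvings that is bounded independently of the background. Our analysis does not cover Algorithm 4.1 of [16], in which the preconditioner is updated at every iteration.

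## References

[1] F. Atenas, L. Briceño-Arias, P. Guerrero and F. Roldán, Primal-dual line search for splitting algorithms beyond Lipschitz continuity. arXiv:2611.37894, 2026.

[2] H.H. Bauschke, J. Bolte and M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.*, **42** (2017), 330-348.

[3] A. Chambolle and P.-L. Lions, Image recovery via total variation minimization and related problems. *Numer. Math.*, **76** (1997), 167-188.

[4] L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *J. Optim. Theory Appl.*, **158** (2013), 460-479.

[5] S. Dai and M. Yan, Unified ergodic primal-dual gap rates with unhalved primal stepsizes. arXiv:2606.21482, 2026.

[6] B. He, F. Ma and X. Yuan, Optimally linearizing the alternating direction method of multipliers for convex programming. *Comput. Optim. Appl.*, **75** (2020), 361-388.

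[7] A. Krol, S. Li, L. Shen and Y. Xu, Preconditioned alternating projection algorithms for maximum *a posteriori* ECT reconstruction. *Inverse Problems*, **28** (2012), 115005.

[8] Y. Li and M. Yan, On the improved conditions for some primal-dual algorithms. arXiv:2201.00139, 2022.

[9] Y. Ma, X. Cai, B. Jiang and D. Han, Understanding the convergence of the preconditioned PDHG method: a view of indefinite proximal ADMM. arXiv:2301.02984, 2023.

[10] Y. Malitsky and T. Pock, A first-order primal-dual algorithm with linesearch. *SIAM J. Optim.*, **28** (2018), 411-432.

[11] T. Modrzyk, E. Bretin and V. Maxim, Right Bregman proximal gradient with application to Poisson inverse problems. arXiv:2610.06579, 2026.

[12] T. Nan, Y. Gao and C. Kroer, On the convergence of tâtonnement for linear Fisher markets. arXiv:2406.12526, 2024.

[13] E.Y. Sidky, J.H. Jørgensen and X. Pan, Convex optimization problem prototyping for image reconstruction in computed tomography with the Chambolle-Pock algorithm. *Phys. Med. Biol.*, **57** (2012), 3065-3091.

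[14] M.-L. Vladarean, Y. Malitsky and V. Cevher, A first-order primal-dual method with adaptivity to local smoothness. In *Advances in Neural Information Processing Systems 34*, 2021.

[15] B.C. Vũ, A splitting algorithm for dual monotone inclusions involving cocoercive operators. *Adv. Comput. Math.*, **38** (2013), 667-681.

[16] Z. Wu, S. Li, X. Zeng, Y. Xu and A. Krol, Reducing staircasing artifacts in SPECT reconstruction by an infimal convolution regularization. *J. Comput. Math.*, **34** (2016), 626-647.
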